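# Universality of Lovász Theta Problems and Lower Bounds for the Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear convergence theorem of Zhao, Sun and Toh for the Newton-CG augmented Lagrangian method assumes an extended strict constraint qualification. We show that this assumption cannot be removed even for the Lovász theta problems of unweighted graphs. These problems are universal: every nonempty bounded rational spectrahedron is affinely isomorphic to the primal solution set for some graph, and to the dual solution set for its complement. Deciding whether $\theta(G)\le3$ is polynomial-time equivalent to general semidefinite feasibility. For every $d\ge2$ we construct a graph with $O(d)$ vertices whose unique primal solution has growth order exactly $p=2^{d+1}$. With exact inner solves, a zero initial multiplier, and bounded nondecreasing penalties starting above a polynomial in $d$, the error after $k$ outer iterations is $\Theta(k^{-1/(p-2)})$. On graphs of size polynomial in $d$ the same holds with initial penalty one. There the sum of the penalties must be doubly exponential in $d$ before the error falls below a certain inverse polynomial.

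**Keywords:** Semidefinite programming, Lovász theta number, Augmented Lagrangian, Singularity degree, Universality.

## 1 Introduction

Let $G$ be a simple graph with $n$ vertices and edge set $\mathcal E$, and let $J$ be the matrix of ones. The space $\mathcal S^n$ of symmetric matrices carries the trace inner product and the Frobenius norm. The *theta problem* of $G$ [9] is

$$(P)\qquad \theta(G)=\max\{\langle J,X\rangle \mid X\in\mathcal F(G)\},$$

where $\mathcal F(G):=\{X\succeq0\mid \operatorname{tr}X=1,\ X_{uv}=0\text{ for }uv\in\mathcal E\}$. Its dual is

$$(D)\qquad \min\{\lambda\mid S\succeq0,\ \ S_{uu}=\lambda-1,\ \ S_{uv}=-1\text{ for distinct nonadjacent }u,v\}.$$

Both problems are strictly feasible. The constraint matrices are mutually orthogonal, and all data are zeros and ones.

Zhao, Sun and Toh [19] solve semidefinite programs (SDPs) by an augmented Lagrangian method whose inner problems are handled by a semismooth Newton-CG algorithm. When this method is applied to $(D)$ with exact inner solves, its multipliers satisfy [15]

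$$X^{k+1}=\arg\max\Big\{\langle J,X\rangle-\frac1{2\sigma_k}\|X-X^k\|^2\ \Big|\ X\in\mathcal F(G)\Big\}.\tag{1}$$

Throughout, $0<\sigma_0\le\sigma_1\le\cdots$ and $T_k:=\sigma_0+\cdots+\sigma_{k-1}$.

Theorem 4.2 of [19] gives linear convergence under an extended strict constraint qualification at a solution $\overline X$. By Proposition 2.1 of [19] and its proof, that qualification is equivalent to the existence of $c>0$ such that

$$\theta(G)-\langle J,X\rangle\ge c\|X-\overline X\|^2\qquad\forall\,X\in\mathcal F(G).\tag{2}$$

Theta problems are a principal test class in [19]. The method, started from $X^0=0$ and $\sigma_0=1$, solves most of them well. It misses the target accuracy on several graphs from coding theory, which the authors attribute to degeneracy. We ask how degenerate a theta problem can be, and whether its special form guarantees linear convergence without (2).

For general SDPs the picture is well understood. Cui, Sun and Toh [2] replaced (2) by quadratic growth relative to the solution set, which follows from strict complementarity. Without strict complementarity one has Sturm's Hölder error bound [16], and such bounds give sublinear rates [8]. Sturm's example shows that the Hölder exponent can be exponentially small, and Pataki [11] gives a normal form for SDPs that fail strict complementarity.

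For structured problems, de Carli Silva and Tunçel [3] found failures of strict complementarity in the weighted MaxCut relaxation. Tanigawa [17] found matrix completion problems whose singularity degree grows linearly with their size. All these constructions choose numerical data: constraint matrices, weights, or prescribed entries. In $(P)$ only the graph can be chosen. We know of no earlier result showing that theta problems have unbounded singularity degree, or that their exact solution is as hard as semidefinite feasibility.

Our results are the following.

- Every nonempty bounded rational spectrahedron is affinely isomorphic to the solution set of $(P)$ for some graph, and to that of $(D)$ for its complement (Theorem 3.4).
- Deciding $\theta(G)\le3$ is polynomial-time equivalent to semidefinite feasibility. Deciding that (2) fails is at least as hard (Corollary 3.5).
- The largest growth order of $(P)$ over graphs with at most $n$ vertices is $2^{\Theta(n)}$ (Corollary 4.2).
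- For $d\ge2$ and $p=2^{d+1}$, there is a graph with $d^{O(1)}$ vertices and a unique primal solution on which (1), with $X^0=0$ and $\sigma_0\ge1$, satisfies $\|X^k-\overline X\|\ge d^{-O(1)}T_k^{-1/(p-2)}$ for every $k\ge1$. If $\sigma_0$ exceeds a polynomial in $d$, then $O(d)$ vertices suffice (Theorem 5.2 and Corollary 5.3).

Several ideas are borrowed. Reading cliques as orthogonal decompositions of one vector is standard in work on the theta number and quantum contextuality [1, 9]. Encoding arithmetic by geometric configurations is the method of Mnëv's universality theorem [10]. Repeated squaring in SDPs goes back to Khachiyan; see [12]. The new ingredient is a family of rigid configurations built from root systems. They express linear equations between inner products using orthogonality alone. They add no free parameters, and they are stable with absolute constants, which lets us follow (1) from its first iteration.

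Section 2 collects preliminaries, and Section 3 proves the universality theorem. Section 4 constructs graphs of high growth order, and Section 5 analyzes (1) on them. Section 6 concludes.

## 2 Preliminaries

Constants in $O(\cdot)$ are absolute unless we say otherwise. We use two known results.

**Sturm's error bound** [16]. Let $\mathcal X^*$ be the solution set of $(P)$. Let $s$ be the singularity degree of the system $X\in\mathcal F(G)$, $\langle J,X\rangle=\theta(G)$, that is, the least number of facial reduction steps it requires. Then $s\le n-1$, and $s\le1$ under strict complementarity. For some $c_G>0$,

$$\theta(G)-\langle J,X\rangle\ge c_G\operatorname{dist}(X,\mathcal X^*)^{2^s}\qquad\forall\,X\in\mathcal F(G).\tag{3}$$

The infimum of the exponents for which such a bound holds is the *growth order*.

**Size of solutions** [13]. The *semidefinite feasibility problem* (SDFP) asks whether a rational system $\mathcal A(Z)=\beta$, $Z\succeq0$ has a solution. If it does, it has one with $\operatorname{tr}Z\le2^{2^N}$, where $N$ is a fixed polynomial in the input length. See [14] for the complexity of SDFP.

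Next let $f$ be a closed proper convex function on a Euclidean space, and let $x^{k+1}$ minimize $f+\|\cdot-x^k\|^2/(2\sigma_k)$. The optimality condition gives, for all $z$,

$$\langle x^k-x^{k+1},z-x^{k+1}\rangle\le\sigma_k\big(f(z)-f(x^{k+1})\big).\tag{4}$$

Hence $f(x^k)$ is nonincreasing. Expanding squares and summing, we get for $l>k$

$$\|x^l-z\|^2+2(T_l-T_k)f(x^l)\le\|x^k-z\|^2+2(T_l-T_k)f(z).\tag{5}$$

If $0$ minimizes $f$, then (4) also shows that $\|x^k\|$ is nonincreasing and $\|x^k-x^{k+1}\|\le\|x^k\|$.

Our graphs come with a partition of the vertices into $K$ cliques, called *classes*. Vertices $v\in c$ and $v'\in c'$ in different classes are *linked* if $v$ is adjacent to all of $c'\setminus\{v'\}$ and $v'$ is adjacent to all of $c\setminus\{v\}$. Given vectors $x_v$, we write $s_c:=\sum_{v\in c}x_v$. We also put $\gamma(X):=K-\langle J,X\rangle$.

**Lemma 2.1.** *(i) Let $X\in\mathcal F(G)$, let $KX$ be the Gram matrix of $(x_v)$, and let $\psi$ be the average of the $s_c$. Then*

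$$\gamma(X)=\sum_c\|s_c-\psi\|^2=K(1-\|\psi\|^2).$$

*In particular $\theta(G)\le K$, and with $\varepsilon=\sqrt{\gamma(X)}$,*

$$\|s_c-\psi\|\le\varepsilon\ \text{ for all }c,\qquad\big|\|\psi\|^2-1\big|\le\varepsilon.\tag{6}$$

*(ii) If vectors $(x_v)$ are orthogonal along edges and $v\in c$, $v'\in c'$ are linked, then $\|x_v-x_{v'}\|\le\|s_c-s_{c'}\|$.*

*Proof.* Orthogonality within classes gives $\sum_c\|s_c\|^2=K\operatorname{tr}X=K$. Also $\langle J,X\rangle=K\|\psi\|^2$. This proves the identities in (i), and (6) follows because $\gamma/K\le\min\{1,\gamma\}\le\sqrt\gamma$. In (ii), the vectors $x_v-x_{v'}$ and $(s_c-x_v)-(s_{c'}-x_{v'})$ are orthogonal and sum to $s_c-s_{c'}$. $\square$

## 3 A Universality Theorem for Theta Problems

We consider sets with rational data of the form

$$\mathcal K=\{Z\mid 0\preceq Z\preceq I,\ \mathcal A(Z)=\beta\}.\tag{7}$$

Every nonempty bounded rational spectrahedron $\{z\mid M(z)\succeq0\}$ is affinely isomorphic to such a set. Indeed, boundedness makes the affine map $M$ injective, and a small positive rational multiple of $M$ is bounded by $I$ on the spectrahedron.

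### 3.1 Sparse systems

**Definition 1.** A *sparse system* of order $r$ consists of a partition of $\{1,\dots,r\}$ into blocks and a list of equations for a block diagonal matrix $Y\in\mathcal S^r$ with unit diagonal. Each equation says that a signed sum of at most four entries of the blocks is zero. Entries may be repeated, and diagonal entries supply the constant $1$. Such a matrix is *admissible* if it is positive semidefinite. The set of admissible matrices satisfying the equations is denoted by $\mathcal Y$.

By a *scalar* we mean the off-diagonal entry of a block of order two. Admissibility restricts a scalar only to $[-1,1]$.

**Lemma 3.1.** *From (7) one can compute in polynomial time a sparse system and an injective affine map that sends $\mathcal K$ onto $\mathcal Y$. The same map sends $\{Z\mid\mathcal A(Z)=\beta\}$ onto the set of all solutions of the equations, admissible or not.*

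*Proof.* Take as the first block

$$\begin{bmatrix}I&2Z-I\\2Z-I&I\end{bmatrix}.\tag{8}$$

Its eigenvalues are those of $2Z$ and $2(I-Z)$. Its shape is enforced by equations with one or two terms.

After clearing denominators, each equation of $\mathcal A(Z)=\beta$ reads $\sum_in_iz_i=0$, with integers $n_i$ and entries $z_i$ of (8). Take the least $b\ge0$ with $2^b\ge\sum_i|n_i|$. Create scalars equal to $z_i/2,\dots,z_i/2^b$ by equations of the form $z'+z'-z=0$. The binary expansions of the $|n_i|$ express $2^{-b}\sum_in_iz_i$ as a signed sum of these scalars and the $z_i$. Create a scalar for each partial sum, and set the last one to zero. Every new scalar is an affine function of $Z$, and it lies in $[-1,1]$ whenever (8) is positive semidefinite. $\square$

### 3.2 A rigid configuration

A *frame* is an orthonormal family $(f_1,\dots,f_\ell)$ with $\ell\in\{5,6\}$. Its *roots* are the vectors $\pm f_i\pm f_j$ with $i\ne j$; they form the root system $D_\ell$. A *triple* is a set of three roots with sum zero. Two different roots in a triple have inner product $-1$.

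**Lemma 3.2.** *Let $0\le\varepsilon\le1$. Suppose that a vector $\psi$ and vectors $x_\rho$, indexed by the roots of a frame, satisfy*

$$\big|\|\psi\|^2-1\big|\le\varepsilon,\qquad|\langle x_\rho,\psi-x_\rho\rangle|\le\varepsilon,\qquad\|x_\rho+x_{\rho'}+x_{\rho''}-\psi\|\le\varepsilon$$

*for all roots and all triples. Then there is a linear map $U$ such that $x_\rho=(\psi+U\rho)/3+O(\varepsilon)$ for all $\rho$, and the Gram matrix of $\psi,Uf_1,\dots,Uf_\ell$ is $I+O(\varepsilon)$.*

*Proof.* The first two hypotheses bound all vectors by an absolute constant. Write $\approx$ for equality up to $O(\varepsilon)$. The number of steps below is bounded. The vectors $y_\rho:=3x_\rho-\psi$ have sum $\approx0$ over every triple.

Fix signs, let $g_i=\pm f_i$, and put $w_{ij}:=y_{g_i-g_j}+y_{g_j-g_i}$. Then $w_{ij}+w_{jk}+w_{ki}\approx0$ for distinct $i,j,k$. Adding the relations for $ijk$ and $ijl$ and subtracting those for $ikl$ and $jkl$ gives $w_{ij}\approx w_{kl}$ for disjoint pairs. Since $\ell\ge5$, any two intersecting pairs are disjoint from a common third pair. Thus all $w_{ij}$ are approximately equal, and so $w_{ij}\approx0$. The signs were arbitrary, hence $y_{-\rho}\approx-y_\rho$ for every root.

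It follows that $y_{\rho+\rho'}\approx y_\rho+y_{\rho'}$ whenever $\rho$, $\rho'$ and $\rho+\rho'$ are roots. Define $U$ by $U\rho=y_\rho$ on a basis of simple roots. Every other positive root is a positive root plus a simple root [6, §10.2]. Induction on the height gives $y_\rho\approx U\rho$ for all $\rho$.

The second hypothesis now reads $2+\langle\psi,U\rho\rangle-\|U\rho\|^2\approx0$. Using it for $\rho$ and $-\rho$ gives $\langle\psi,U\rho\rangle\approx0$ and $\|U\rho\|^2\approx2$. With $\rho=f_i\pm f_j$ we obtain

$$\langle\psi,Uf_i\rangle\approx0,\qquad\langle Uf_i,Uf_j\rangle\approx0,\qquad\|Uf_i\|^2+\|Uf_j\|^2\approx2\qquad(i\ne j).$$

The last relations imply $\|Uf_i\|^2\approx1$. $\square$

### 3.3 The graph of a sparse system

Fix a sparse system of order $r$ with $m$ equations. We first enlarge it. For each term of each equation, create a scalar, add an equation making it equal to that term, and substitute it for the term. Then pad every equation to exactly four terms with entries in positions $(i,j)$, where $\{i\}$ and $\{j\}$ are new blocks. These entries vanish.

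A matrix $Y$ extends to a matrix $\widehat Y$ of order $N=O(r+m)$ by giving each new scalar the value of its term. The $O(m)$ equations of the enlarged system have the form

$$\sum_{k=1}^4\chi_k\widehat Y_{i_kj_k}=0,\qquad\chi_k\in\{-1,1\},\tag{9}$$

where indices with different subscripts $k$ lie in different blocks.

Let $e_1,\dots,e_4,a_1,\dots,a_N$ be the standard basis of $\Re^{4+N}$, and put $B(Y):=I_4\oplus\widehat Y$. Attach to each equation (9) the quadruples $(\chi_ka_{i_k})_{k=1}^4$ and $(a_{j_k})_{k=1}^4$. For such a quadruple $(f_1,\dots,f_4)$, define $b_1,\dots,b_4$ by

$$b_1+b_2=f_1+f_2,\quad b_1-b_2=f_3+f_4,\quad b_3+b_4=f_1-f_2,\quad b_3-b_4=f_3-f_4.\tag{10}$$

The $b_i$ are another orthonormal basis of the same space. We call $b_1=\frac12(f_1+f_2+f_3+f_4)$ the *half-sum* of the quadruple. We use the following frames:

- the *basic frames* $(e_1,e_2,e_3,e_4,a_i)$ for $1\le i\le N$;
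- $(e_1,e_2,f_1,\dots,f_4)$ and $(e_1,e_2,b_1,\dots,b_4)$ for each quadruple.

For each frame and each of its triples, the graph $G$ has a class of three new vertices labelled by the three roots. The label of $v$ is denoted by $\rho_v\in\Re^{4+N}$. Two vertices are adjacent if their labels are

- (E1) two different members of a triple of one of the frames;
- (E2) $e_1+a_i$ and $-e_1+a_j$, with $i,j$ in different blocks; or
- (E3) $e_1+b$ and $-e_1+b'$, where $b,b'$ are the two half-sums of an equation (9).

There are $K=O(r+m)$ classes and $3K$ vertices. By (E1), the classes are cliques, and distinct vertices with the same label are linked. Define

$$\Gamma(Y)_{uv}:=\tfrac19\big(1+\rho_u^{\mathrm T}B(Y)\rho_v\big).\tag{11}$$

The affine map $\Gamma$ is injective, because the labels $e_1+a_i$ and $e_1+a_j$ give the entry $(2+Y_{ij})/9$. Since $\|\rho_v\|_1\le3$, it is Lipschitz with constant one in the entrywise maximum norm.

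**Proposition 3.3.** *(i) Let $Y\in\mathcal Y$, let $U^{\mathrm T}U=B(Y)$, and let $\psi$ be a unit vector orthogonal to the range of $U$. Then the vectors $x_v=(\psi+U\rho_v)/3$ have Gram matrix $\Gamma(Y)$, are orthogonal along edges, and satisfy $s_c=\psi$ for all $c$.*

*(ii) There is an absolute $\varepsilon_0>0$ with the following property. Suppose that vectors $(x_v)$ are orthogonal along edges and satisfy (6) for some $\psi$ and some $0\le\varepsilon\le\varepsilon_0$. Then there is an admissible $Y$ that satisfies each equation up to $O(\varepsilon)$, with $\langle x_u,x_v\rangle=\Gamma(Y)_{uv}+O(\varepsilon)$ for all $u,v$.*

*(iii) We have $\sum_v\rho_v=0$, and $Q:=\sum_v\rho_v\rho_v^{\mathrm T}$ is diagonal with $Q_{ii}\ge1$.*

*Proof.* (i) The members of a quadruple come from different blocks, so $U$ is an isometry on the span of each frame. This handles (E1). For (E2) and (E3), the inner products are $\widehat Y_{ij}/9$ and $\frac1{36}\sum_k\chi_k\widehat Y_{i_kj_k}$, and both vanish. Finally $s_c=\psi$, because triples sum to zero.

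(ii) By Lemma 2.1(ii), vectors with the same label differ by at most $2\varepsilon$. Choose one vector $x_\rho$ for each label. Since $\langle x_v,s_c-x_v\rangle=0$ for $v\in c$, Lemma 3.2 applies to every frame, with $O(\varepsilon)$ in place of $\varepsilon$. It gives a linear map on the span of each frame, and two such maps agree up to $O(\varepsilon)$ on every common root.

Define $Ue_1,\dots,Ue_4$ from the first basic frame, and $Ua_i$ from the $i$th. We compare $U$ with the map of each frame.

- All basic frames share the roots $e_1\pm e_2$ and $e_3\pm e_4$.
- The frame $(e_1,e_2,f_1,\dots,f_4)$ shares $e_1\pm e_2$ and $e_1\pm f_k$ with basic frames.
- It also shares $e_1\pm e_2$ and the four roots (10) with $(e_1,e_2,b_1,\dots,b_4)$.

Thus a bounded number of comparisons shows that the map of each frame differs from $U$ by $O(\varepsilon)$. Consequently $x_v=(\psi+U\rho_v)/3+O(\varepsilon)$ for all $v$. Moreover, for each $i$, the vectors $\psi,Ue_1,\dots,Ue_4,Ua_i$ are orthonormal up to $O(\varepsilon)$.

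Let $W$ be the Gram matrix of the $Ua_i$. By (E2), its entries outside the blocks are $O(\varepsilon)$. By (E3), it satisfies (9) up to $O(\varepsilon)$. Obtain $Y$ by keeping the original diagonal blocks of $W$ and rescaling them to unit diagonal. Then $Y$ is admissible, and the equations defining the new scalars give $W=\widehat Y+O(\varepsilon)$ entrywise. Both assertions follow.

(iii) Triples sum to zero. The contribution of a frame to $Q$ is invariant under signed permutations of the frame, so it is a multiple of the orthogonal projector onto its span. Each of these spans is a coordinate subspace. Finally, every basis vector occurs with coefficient one in some label. $\square$

### 3.4 Solution sets and complexity

**Theorem 3.4.** *From rational data (7) one can compute in polynomial time a graph $G$ with $3K$ vertices such that $\theta(G)\le K$, $\theta(\overline G)\ge3$, and*

$$\mathcal K\ne\emptyset\iff\theta(G)=K\iff\theta(\overline G)=3.$$

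*If $\mathcal K\ne\emptyset$, then it is affinely isomorphic both to the solution set of $(P)$ for $G$ and to the solution set of $(D)$ for the complement $\overline G$.*

*Proof.* Take the graph of the system in Lemma 3.1. By Lemma 2.1 and Proposition 3.3 with $\varepsilon=0$, we have $\theta(G)\le K$ and

$$\{X\in\mathcal F(G)\mid\langle J,X\rangle=K\}=K^{-1}\Gamma(\mathcal Y).\tag{12}$$

This proves the assertions about $G$.

A feasible matrix $S$ of $(D)$ for $\overline G$ has diagonal $\lambda-1$ and equals $-1$ on the edges of $G$. Summing its entries over a class gives $\lambda\ge3$. If $\lambda=3$, then $X=(S+J)/(9K)$ lies in $\mathcal F(G)$ and has $\langle J,X\rangle\ge K$, so it belongs to (12).

Conversely, for $Y\in\mathcal Y$ the matrix $9\Gamma(Y)-J$ is the Gram matrix of the vectors $U\rho_v$. It has diagonal $2$ and equals $-1$ on the edges of $G$. Hence $S\mapsto(S+J)/(9K)$ is a bijection from the feasible matrices with $\lambda=3$ onto (12). $\square$

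Let $\theta_+(G)$ be the value of $(P)$ with the additional constraint that $X$ is entrywise nonnegative. This problem is also tested in [19].

**Corollary 3.5.** *(i) Each of the decision problems $\theta(G)\le3$ and $\theta_+(G)\le3$ is equivalent to SDFP under polynomial-time many-one reductions.*

*(ii) SDFP reduces in polynomial time to deciding that the theta problem of a given graph has no solution satisfying (2).*

*Proof.* We first bring an instance of SDFP into the form (7). With $N$ as in Section 2, it is feasible if and only if the following system is feasible:

$$0\preceq Z\preceq I,\quad\mathcal A(Z)=z_N\beta,\quad z_0=\tfrac12,\quad0\preceq\tfrac12\begin{bmatrix}1&z_i\\z_i&z_{i+1}\end{bmatrix}\preceq I\quad(0\le i<N).$$

Indeed, the last constraints force $z_N>0$ and allow $z_i=2^{-2^i}$.

(i) Theorem 3.4 reduces SDFP to $\theta(\overline G)\le3$. The dual description of $\theta_+(\overline G)$ replaces $S_{uv}=-1$ by $S_{uv}\le-1$ on the edges of $G$; its value is the vector chromatic number [7]. For $\lambda=3$ these inequalities are tight on every triangle.

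Form $G'$ by adding, for each edge of $G$, a new vertex adjacent to its two ends. A Gram representation of $S$ extends to $G'$ by assigning to the new vertex minus the sum of the vectors at those ends. Thus $\theta_+(\overline{G'})\le3$ if and only if $\theta(\overline G)\le3$. Conversely, the dual descriptions make both questions instances of SDFP.

(ii) Given (7), let $\mathcal L$ be the linear space of matrices $Z\oplus(z I-Z)\oplus(z)$ with $\mathcal A(Z)=z\beta$. Apply the construction to $\mathcal K'=\{Z'\in\mathcal L\mid0\preceq Z'\preceq I\}$, which contains $0$. If $\mathcal K\ne\emptyset$, then $\mathcal K'$ contains other points. The solution of $(P)$ is then not unique, and (2) fails.

If $\mathcal K=\emptyset$, then $\mathcal L$ meets the semidefinite cone only at $0$, and $(P)$ has a unique solution $\overline X$. In the rest of this proof, constants depend on the instance. Let $X\in\mathcal F(G)$ and $\varepsilon=\sqrt{\gamma(X)}\le\varepsilon_0$. The matrix $Y$ from Proposition 3.3(ii) is within $O(\varepsilon)$ of an exact solution of the linear equations. By Lemma 3.1 and (8), that solution corresponds to some $Z'\in\mathcal L$ with $Z'\succeq-O(\varepsilon)I$. Compactness of the unit sphere of $\mathcal L$ gives $\|Z'\|=O(\varepsilon)$, and hence $\|X-\overline X\|=O(\varepsilon)$. This bound is trivial for $\varepsilon>\varepsilon_0$, so (2) holds. $\square$

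**Remark 1.** By the reduction of Tarasov and Vyalyi [18], deciding $\theta(G)\le3$ is at least as hard as comparing numbers given by arithmetic circuits. In contrast, $\theta(G)\le2$ says only that $\overline G$ is bipartite. The corollary concerns exact decision and does not affect the polynomial-time approximation of $\theta(G)$.

## 4 Theta Problems of High Growth Order

Fix integers $d\ge2$ and $L\ge2$, and put

$$p:=2^{d+1},\qquad\eta:=2^{-L},\qquad t_*:=\sqrt{\eta/2}.$$

Consider the sparse system with the following blocks, whose displayed entries are tied together by equations:

- scalars $\omega_1,\dots,\omega_L$ with $\omega_l+\omega_l=\omega_{l-1}$, where $\omega_0=1$;
- scalars $t_0,\dots,t_d$;
- scalars equal to $t_0-\omega_1$ and to $1+t_i-\omega_L$ for $1\le i\le d$;
- for $0\le i<d$, the block

$$\begin{bmatrix}1&t_i&t_i\\t_i&1&t_{i+1}-1\\t_i&t_{i+1}-1&1\end{bmatrix}.\tag{13}$$

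The equations give $\omega_l=2^{-l}$ and determine a matrix $Y(t)$ that is affine in $t=(t_0,\dots,t_d)$. The block (13) is positive semidefinite exactly when $2t_i^2\le t_{i+1}\le2$. Hence

$$Y(t)\in\mathcal Y\iff2t_i^2\le t_{i+1}\le\eta\quad(0\le i<d).$$

Let $G_0$ be the graph of this system. We now add two vertices that force $t_d=0$.

Let $a,a'$ be the basis vectors belonging to the block of the scalar $t_d$. Choose a class $\{v,v_1,v_2\}$ from the basic frame of $a$ with $\rho_v=e_1+a$. Choose also a vertex $w$ with $\rho_w=-e_1+a'$. Then $\Gamma(Y(t))_{vw}=t_d/9$. The graph $G_{d,L}$ is obtained from $G_0$ by adding a class $\{v',v''\}$ and the five edges

$$v'v'',\qquad v'v_1,\qquad v'v_2,\qquad v''v,\qquad v'w.$$

The vertices $v$ and $v'$ are linked. From now on, $K=O(d+L)$ is the number of classes of $G_{d,L}$.

Extend $\Gamma(Y(t))$ by a row and column for $v'$ that copy those of $v$. Extend it further by a row and column for $v''$ that are the sums of those of $v_1$ and $v_2$. Divide by $K$ and call the result $\Lambda(t)$. Put

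$$\overline X:=\Lambda(0),\qquad H:=\partial\Lambda/\partial t_0,\qquad\nu:=1/(81K^2).$$

There are at most $3K$ vertices, so an entrywise error $O(\varepsilon)$ in $KX$ is an error $O(\varepsilon)$ in the Frobenius norm of $X$. Each entry of $Y(t)$ involves at most one $t_i$. Therefore

$$\|H\|=O(1),\qquad\Lambda(t)=\overline X+t_0H+O\big(\max_{i\ge1}|t_i|\big).\tag{14}$$

**Proposition 4.1.** *For $G=G_{d,L}$ we have $\theta(G)=K$, and $\overline X$ is the unique solution of $(P)$. There is an absolute constant $C\ge2$ such that the following hold.*

*(i) For each $|s|\le t_*$ there is $X(s)\in\mathcal F(G)$ with*

$$\|X(s)-\overline X-sH\|\le Cs^2,\qquad\gamma(X(s))\le(2|s|)^p.$$

*(ii) Let $X\in\mathcal F(G)$ and $\gamma=\gamma(X)$. Then $\|X-\overline X\|\le C\gamma^{1/p}$, and there is $t_0$ with*

$$2t_0^2\le\eta+C\sqrt\gamma,\qquad\|X-\overline X-t_0H\|\le C\min\{\gamma^{2/p},\ \eta+\sqrt\gamma\}.$$

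*(iii) $\langle\overline X,H\rangle\le-\nu$ and $\nu\le\|H\|\le C$.*

*Proof.* (i) Take $t_i=\frac12(2s)^{2^i}$ for $0\le i\le d$. Then $t_0=s$ and $Y(t)\in\mathcal Y$. Use the vectors of Proposition 3.3(i) on $G_0$.

The vector $q:=Ua'-t_dUa$ is orthogonal to $\psi,Ue_1,\dots,Ue_4,Ua$, and hence to $x_v,x_{v_1},x_{v_2}$. Also $\|q\|\le1$ and $\langle q,x_w\rangle=(1-t_d^2)/3$. Set

$$x_{v'}:=x_v-\mu q,\qquad x_{v''}:=x_{v_1}+x_{v_2},\qquad\mu:=\frac{t_d}{3(1-t_d^2)}\in[0,t_d].$$

Orthogonality then holds on all five new edges.

Let $X(s)$ be the Gram matrix divided by its trace $K+\mu^2\|q\|^2$. It is feasible and equals $\Lambda(t)+O(t_d)$, so (14) gives the first estimate. The sum of all the vectors is $K\psi-\mu q$. Hence

$$\langle J,X(s)\rangle\ge\frac{K^2}{K+\mu^2}\ge K-\mu^2\ge K-(2|s|)^p.$$

The case $s=0$ shows that $\overline X$ is optimal and $\theta(G)=K$.

(ii) Put $\varepsilon=\sqrt\gamma$. Feasible matrices have norm at most one. If $\varepsilon$ exceeds a small absolute constant, the claims therefore hold with $t_0=0$.

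Otherwise, apply Lemma 2.1(i) to $G$, and then Proposition 3.3(ii) to the vectors on $G_0$. Read $t$ from the scalars of the resulting admissible matrix $Y$. Inherited errors are halved at each step of the chain $\omega_l$, so $\omega_l=2^{-l}+O(\varepsilon)$. Thus $Y=Y(t)+O(\varepsilon)$ entrywise.

By Lemma 2.1(ii) and (6), we have $x_{v'}=x_v+O(\varepsilon)$ and $x_{v''}=x_{v_1}+x_{v_2}+O(\varepsilon)$. Hence

$$X=\Lambda(t)+O(\varepsilon),\tag{15}$$

and the edge $v'w$ gives $t_d=O(\varepsilon)$.

Test the block (13) on the vector $(-2t_i,1,1)$, and use that every scalar of $Y$ is at most one. For some $\varepsilon'=O(\varepsilon)$ with $\varepsilon'\le1$, this gives

$$2t_i^2\le t_{i+1}+\varepsilon',\qquad t_{i+1}\le\eta+\varepsilon'\quad(0\le i<d),\qquad|t_d|\le\varepsilon'.$$

Consequently $2t_0^2\le\eta+2\varepsilon'$, and $|t_i|\le\eta+\varepsilon'$ for $i\ge1$. Downward induction also gives $|t_i|\le(\varepsilon')^{2^{i-d}}$. So $|t_0|=O(\gamma^{1/p})$, and $|t_i|=O(\gamma^{2/p})$ for $i\ge1$. Now (14) and (15) prove (ii), which implies uniqueness.

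(iii) Let $E=\partial B(Y(t))/\partial t_0$ and $\overline B=B(Y(0))$. The block of $t_d$ does not involve $t_0$, so $E\rho_v=0$. Since $\rho_{v_1}+\rho_{v_2}=-\rho_v$, the rows of $H$ at $v'$ and $v''$ vanish. By Proposition 3.3(iii),

$$81K^2\langle\overline X,H\rangle=\sum_{u,u'\in G_0}\big(1+\rho_u^{\mathrm T}\overline B\rho_{u'}\big)\rho_u^{\mathrm T}E\rho_{u'}=\sum_{i,j}Q_{ii}Q_{jj}\overline B_{ij}E_{ij}.$$

Every entry of $B(Y(t))$ that involves $t_0$ equals $t_0$ or $t_0-\frac12$. Entries of the first kind contribute zero. There are at least two of the second kind, and each contributes at most $-\frac12$. Thus $\langle\overline X,H\rangle\le-\nu$. The bounds on $\|H\|$ follow from $\|\overline X\|\le1$ and (14). $\square$

**Corollary 4.2.** *The theta problem of $G_{d,L}$ has growth order exactly $2^{d+1}$, singularity degree at least $d+1$, and no strictly complementary solution. The largest growth order over graphs with at most $n$ vertices is $2^{\Theta(n)}$ as $n\to\infty$.*

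*Proof.* Proposition 4.1(ii) gives growth of order $p$, and the curve in (i) excludes every smaller order. The remaining assertions follow from (3), since $G_{d,2}$ has $O(d)$ vertices. $\square$

## 5 The Rate of the Augmented Lagrangian Method

A high growth order does not by itself make a given trajectory slow, because the iterates might avoid the flat direction $H$. We show that the first step from $X^0=0$ aligns the error with $H$, and that the alignment persists.

### 5.1 Persistence of a flat direction

**Lemma 5.1.** *Let $f\ge0$ be closed and convex with $f(0)=0$. Let $\{x^k\}$ be a proximal sequence as in (4), and put $\delta_k:=\|x^k\|$. Let $h$ be a unit vector, $p\ge4$ and $\kappa\ge1$. Suppose that*

*(a) $\operatorname{dist}(x,\Re h)\le\kappa f(x)^{2/p}$ for all $x$;*

*(b) for each $|s|\le\delta_1$ there is $z(s)$ with $\|z(s)-sh\|\le|s|/100$ and $f(z(s))\le(\kappa|s|)^p$;*

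*(c) $0<\delta_1\le1/(14400\kappa^3)$ and $\operatorname{dist}(x^1,\Re h)\le\delta_1/100$.*

*Then*

$$\delta_k\ge\min\Big\{\frac{\delta_1}2,\ \frac{T_k^{-1/(p-2)}}{80\kappa^2}\Big\}\qquad\forall\,k\ge1.$$

*Proof.* Call an index $k\ge1$ *aligned* if $\delta_k>0$ and $\operatorname{dist}(x^k,\Re h)\le\delta_k/100$. The index $1$ is aligned.

Let $k$ be aligned, and write $\delta=\delta_k$. After changing the sign of $h$ if necessary, $\|x^k-\delta h\|\le\delta/50$. Hence $\|x^k-z(\delta)\|\le0.03\delta$. Let $l$ be the first index with

$$T_l-T_k>\tau:=\frac{\delta^2}{100(\kappa\delta)^p}.$$

For $k\le i<l$, inequality (5) gives $\|x^i-z(\delta)\|^2\le0.0209\delta^2$. Therefore

$$\|x^i-\delta h\|\le\delta/5\quad\text{and}\quad\delta_i\ge\delta/2\qquad(k\le i<l).\tag{16}$$

We claim that

$$f(x^l)\le(12\kappa\delta_l)^p,\qquad\delta_l\ge\frac{T_l^{-1/(p-2)}}{40\kappa^2}.\tag{17}$$

Suppose first that $\delta_l\ge\delta/4$. Then (5) with $z=0$ gives

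$$f(x^l)\le\frac{\delta^2}{2\tau}=50(\kappa\delta)^p\le(12\kappa\delta_l)^p.$$

Moreover, $T_l>\tau$ gives $\delta\ge T_l^{-1/(p-2)}/(10\kappa^2)$. This proves (17).

Suppose next that $\delta_l<\delta/4$. The step $g=x^{l-1}-x^l$ has $\|g\|\le\delta$, and $\langle g,h\rangle\ge0.55\delta$ by (16). For $0\le s\le\delta$, inequality (4) yields

$$\delta\Big(\frac s2-\delta_l\Big)\le\langle g,z(s)-x^l\rangle\le\sigma_{l-1}\big((\kappa s)^p-f(x^l)\big).$$

Small positive $s$ shows that $\delta_l\ne0$. The choice $s=4\delta_l$ gives $f(x^l)\le(4\kappa\delta_l)^p$ and $\delta_l^2\le T_l(4\kappa\delta_l)^p$. These again imply (17).

By (a), (c) and (17),

$$\operatorname{dist}(x^l,\Re h)\le144\kappa^3\delta_l^2\le\delta_l/100.$$

Thus $l$ is aligned, and the argument can be repeated. On the first interval, (16) gives $\delta_i\ge\delta_1/2$. On every later interval, (16) and (17) give the other bound. $\square$

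### 5.2 Lower bounds from the zero multiplier

Put $R_k:=\|X^k-X^{k-1}\|/\sigma_{k-1}$. The dual infeasibility measure in the stopping test of [19] is $R_k/(1+n)$.

**Theorem 5.2.** *There is an absolute constant $A$ with the following property. Let $d\ge2$ and $p=2^{d+1}$. There is a graph with at most $Ad$ vertices whose theta problem has a unique solution $\overline X$ and growth order $p$, and on which the iterates (1) with $X^0=0$ and $\sigma_0\ge d^A$ satisfy*

$$\|X^k-\overline X\|\ge d^{-A}\,T_k^{-1/(p-2)},\qquad R_k\ge c_d\,T_k^{-(p-1)/(p-2)}\qquad\forall\,k\ge1.\tag{18}$$

*Here $c_d>0$ depends only on $d$. If the penalties are bounded, then $\|X^k-\overline X\|=\Theta(k^{-1/(p-2)})$, with constants depending on $d$ and the penalties.*

*Proof.* Take $G=G_{d,L}$ with $L=\lceil A_0\log_2d\rceil$. Since $K=O(d+L)$, a sufficiently large absolute $A_0$ ensures

$$\sqrt\eta\le c_0\nu^3\tag{19}$$

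for all $d\ge2$, where $c_0$ is an absolute constant as small as needed below. Both $\eta^{-1}$ and $\nu^{-1}$ are $d^{O(1)}$. We may thus choose $A$ so that $\sigma_0\ge\eta^{-4}$.

Put $x^k=X^k-\overline X$. Let $f(x)=\gamma(\overline X+x)$ on $\mathcal F(G)-\overline X$, and $f=+\infty$ elsewhere. Then (1) is the proximal iteration for $f$. We verify the hypotheses of Lemma 5.1 with $h=H/\|H\|$ and $\kappa=C/\nu$. Hypothesis (a) follows from Proposition 4.1(ii).

By (5) with $z=0$, we have $f(x^1)\le1/(2\sigma_0)\le\eta^4$. Proposition 4.1(ii) then gives

$$\delta_1\le\|H\|t_*+O(\eta),\qquad\operatorname{dist}(x^1,\Re h)=O(\eta).\tag{20}$$

In particular $\delta_1=O(\sqrt\eta)$, so $\delta_1\le1/(14400\kappa^3)$ by (19).

To verify (b), let $|s|\le\delta_1$. Let $s'$ be the point of $[-t_*,t_*]$ nearest to $s/\|H\|$, and put $z(s)=X(s')-\overline X$. Then $f(z(s))\le(2|s|/\nu)^p\le(\kappa|s|)^p$, and

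$$\|z(s)-sh\|\le\frac{Ct_*|s|}\nu+\big|s-\|H\|s'\big|.$$

The last term vanishes unless $|s|>\nu t_*$, and it is $O(\eta)$ by (20). The right side is therefore $O(\sqrt\eta/\nu)|s|$, which is at most $|s|/100$.

It remains to bound $\delta_1$ from below and to finish (c). Apply (4) with $k=0$ and $z=X(s)-\overline X$, where $0\le s\le t_*$. Since $x^0-x^1=-X^1$, $\|X^1\|\le1$ and $\|z\|\le2$, its left side is at least

$$-\langle\overline X,z\rangle-3\delta_1\ge\nu s-Cs^2-3\delta_1.$$

Using (19), we obtain

$$\frac{\nu s}2-3\delta_1\le\sigma_0\big((2s)^p-f(x^1)\big).\tag{21}$$

Small positive $s$ shows that $\delta_1>0$. There are two cases.

If $\delta_1\ge\nu t_*/8$, then (19) and (20) give $\operatorname{dist}(x^1,\Re h)\le\delta_1/100$.

If $\delta_1<\nu t_*/8$, take $s=8\delta_1/\nu$ in (21). This gives

$$f(x^1)\le(8\kappa\delta_1)^p,\qquad\delta_1\le\sigma_0(8\kappa\delta_1)^p.$$

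The first inequality and (a) give $\operatorname{dist}(x^1,\Re h)\le64\kappa^3\delta_1^2\le\delta_1/100$. The second gives $\delta_1\ge(8\kappa)^{-2}\sigma_0^{-1/(p-1)}$.

So (c) holds in both cases. Since $T_k\ge\sigma_0\ge1$, both cases also give $\delta_1\ge d^{-O(1)}T_k^{-1/(p-2)}$. Lemma 5.1 now proves the first bound in (18), after increasing $A$.

Next, (4) with $z=0$ and Proposition 4.1(ii) give

$$R_k\delta_k\ge f(x^k)\ge(\delta_k/C)^p.$$

This proves the second bound. Finally, (5) gives

$$\delta_k^2-\delta_{k+1}^2\ge2\sigma_0(\delta_{k+1}/C)^p.\tag{22}$$

Hence $\delta_k^{2-p}$ increases by at least a fixed positive amount at every step. This follows from (22) when $\delta_{k+1}\ge\delta_k/2$, and from $\delta_k\le\delta_1$ otherwise. Thus $\delta_k$ is at most a constant times $k^{-1/(p-2)}$. For bounded penalties this matches (18). $\square$

Replicating vertices removes the restriction on the initial penalty and covers the initialization used in [19].

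**Corollary 5.3.** *There is an absolute constant $A'$ with the following property. For every $d\ge2$ there is a graph with at most $d^{A'}$ vertices and a unique primal solution on which the convergence estimates of Theorem 5.2 hold, with $A'$ in place of $A$, for $X^0=0$ and every $\sigma_0\ge1$. In particular,*

$$\|X^k-\overline X\|\le\tfrac12d^{-A'},\quad k\ge1\qquad\Longrightarrow\qquad\sigma_0+\cdots+\sigma_{k-1}\ge2^{2^{d+1}-2}.$$

*Proof.* Let $G$ and $\overline X$ be as in Theorem 5.2, and put $M=\lceil d^A\rceil$. Form $G^M$ by replacing each vertex with $M$ mutually nonadjacent copies, with copies of adjacent vertices adjacent. Let $P=J_M/M$ and $\Pi=I\otimes P$. The map $X\mapsto X\otimes P$ embeds $\mathcal F(G)$ isometrically in $\mathcal F(G^M)$ and multiplies the objective by $M$.

For $Z\in\mathcal F(G^M)$, write $\Pi Z\Pi=X\otimes P$. Then $X\succeq0$, $X$ vanishes on the edges of $G$, and $\tau:=\operatorname{tr}X\le1$. Equality holds only if $Z=X\otimes P$. The matrix $Z'=(X+(1-\tau)\overline X)\otimes P$ is feasible, and

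$$\langle J,Z'\rangle=\langle J,Z\rangle+(1-\tau)MK,\qquad\|Z'\|^2\le\|Z\|^2+2(1-\tau).$$

The first relation shows that $\overline X\otimes P$ is the unique solution for $G^M$.

Suppose that the current iterate is $X^k\otimes P$ with $X^k\succeq0$. Then $\langle X^k\otimes P,Z'-Z\rangle\ge0$. Replacing $Z$ by $Z'$ therefore increases the objective in (1) by at least $(1-\tau)(MK-1/\sigma_k)$. So the maximizer has $\tau=1$.

By induction, the iterates for $G^M$ are $X^k\otimes P$, where $X^k$ are the iterates for $G$ with penalties $M\sigma_k$. Theorem 5.2 applies to them, and the factor $M^{-1/(p-2)}$ is absorbed by increasing $A'$. $\square$

**Remark 2.** These rates are close to the worst possible.

For any graph with $n\ge2$ vertices, (3) and the argument following (22) bound $\operatorname{dist}(X^k,\mathcal X^*)$ by an instance-dependent constant times $k^{-1/(2^n-2)}$. The worst rate exponent over graphs with at most $n$ vertices is therefore $2^{-\Theta(n)}$.

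Güler's estimate [5] gives $R_k\le\operatorname{dist}(X^0,\mathcal X^*)/T_k$ for every graph, so a constant times $1/\epsilon$ iterations suffice to reach $R_k\le\epsilon$. With bounded penalties, (18) requires a constant times $\epsilon^{-1+1/(p-1)}$ iterations. Hence no exponent smaller than one is valid for all theta problems. This statement is asymptotic in $\epsilon$, since our constant $c_d$ is doubly exponentially small in $d$.

## 6 Conclusion and future work

Theta problems of unweighted graphs realize all nonempty bounded rational spectrahedra as solution sets, and their exact solution is as hard as semidefinite feasibility. Their growth order can be exponential in the number of vertices. Exact inner solves satisfy all the stopping criteria in [19, Theorem 4.2]. Its constraint qualification therefore cannot be replaced by strict feasibility and primal uniqueness, even for this class and for the initialization used there. Although the optimal value can be approximated in polynomial time [4], the multipliers can approach the optimal matrix extremely slowly.

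Our rate bounds concern the outer iteration with exact inner solves. We have not treated inexact trajectories or rates for $\theta_+$. The graphs are also large and specially built, so the results do not determine the growth orders of the coding theory instances in [19]. Finding those orders, and the smallest graph on which (1) converges sublinearly, is left open.
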